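\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[colorlinks=true,urlcolor=blue,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Lor}{\mathcal{L}}
\newcommand{\inner}[2]{\langle#1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{An elementary proof of the second-order sequential optimality
conditions for nonlinear second-order cone programming problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Sequential optimality conditions describe local minimizers at which Lagrange multipliers may not exist. For nonlinear second-order cone programming, Fukuda and Okabe (2025) defined two such conditions of second order, called AKKT2 and CAKKT2. They proved by nonsmooth analysis that both hold at local minimizers, assuming a bound on certain multipliers or a {\L}ojasiewicz inequality. In this paper, we give a short and self-contained proof that uses only calculus and needs neither assumption. We minimize a twice continuously differentiable cubic penalty function, and we obtain the curvature term of the cone from its Hessian by completing one square.
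\end{abstract}

\section{Introduction}

This paper concerns the nonlinear second-order cone programming problem
\begin{equation}
  \label{eq:socp}
  \tag{SOCP}
  \begin{array}{ll}
    \underset{x\in\R^n}{\mathrm{minimize}} & f(x) \\
    \mathrm{subject\ to} & g_i(x)\in\K_i,\quad i=1,\dots,r,\\
    & h(x)=0.
  \end{array}
\end{equation}
The functions $f\colon\R^n\to\R$, $g_i\colon\R^n\to\R^{m_i}$ and $h\colon\R^n\to\R^p$ are of class $C^2$, and $\K_i:=\Lor^{m_i}$, where
\[
  \Lor^m:=\{(z_0,\bar z)\in\R\times\R^{m-1}\mid z_0\ge\norm{\bar z}\}
\]
is the second-order cone. For $m=1$ we read $\bar z=0$, so that $\Lor^1=[0,\infty)$.

Without a constraint qualification (CQ), a local minimizer need not satisfy the Karush--Kuhn--Tucker (KKT) conditions. It always satisfies their sequential versions, the approximate KKT (AKKT) and complementary AKKT (CAKKT) conditions. These come from nonlinear programming (NLP)~\cite{AHM11,AMS10} and were carried over to \eqref{eq:socp} in~\cite{AFHSS24}. Their second-order refinements for NLP, AKKT2 and CAKKT2, appear in~\cite{AHRS17,Hae18}. For \eqref{eq:socp}, a second-order condition must also account for the curvature of the cone, through the so-called sigma-term~\cite{BR05}.

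Building on the penalty approach of Fukuda, Haeser and Mito~\cite{FHM23}, Fukuda and Okabe~\cite{FO25} defined AKKT2 and CAKKT2 for \eqref{eq:socp}. Their main result~\cite[Theorem~4.9]{FO25} is that local minimizers satisfy these conditions under an additional assumption, which we recall in Section~\ref{sec:existing}. They penalize the squared distance to the cone, which is not twice differentiable. Their proof therefore uses generalized Hessians, a nonsmooth chain rule, and a six-case description of the B-subdifferential of the projection. The sigma-term is then reached through three further cases and a block matrix computation.

Two later papers on nonlinear semidefinite programming are close to ours. Li, Yamakawa and Fukuda~\cite{LYF25} proved the necessity of AKKT2 and CAKKT2 in that setting, already without any additional assumption. They state the conditions on a perturbed critical subspace, and they work with the Clarke subdifferential of the semidefinite projection and an analytic basis of an eigenspace. Yamakawa~\cite{Yam25} penalized the fourth powers of the negative eigenvalues. He showed by matrix perturbation arguments that this function is of class $C^2$, and used it in a method that finds AKKT2 and CAKKT2 points. Raising the exponent to gain smoothness is classical in NLP, and our penalty function is a cubic, second-order cone counterpart of Yamakawa's.

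Our contribution is a simpler proof of the theorem of Fukuda and Okabe, for their definitions and without their assumption. It differs from the arguments above in two ways:
\begin{itemize}
\item It uses no nonsmooth analysis, projection formula or eigenvector perturbation, and it quotes no first-order result. The only optimality conditions it takes for granted are those of an unconstrained minimizer of a $C^2$ function.
\item The curvature of the cone is handled by one scalar estimate (Lemma~\ref{lem:hessian}), with the same computation inside, on and outside the cone. Its error term is a multiple of the penalty value, so the limit that gives complementarity also makes this error vanish.
\end{itemize}

Section~\ref{sec:prelim} fixes the notation and presents the penalty function. Section~\ref{sec:existing} recalls the optimality conditions. Section~\ref{sec:main} contains the curvature estimate, the main theorem and an example, and Section~\ref{sec:conclusion} closes the paper.

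\section{Preliminaries}
\label{sec:prelim}

We write $\inner{\cdot}{\cdot}$ for the Euclidean inner product, $\norm{\cdot}$ for the Euclidean norm and the induced matrix norm, and $Dg_i(x)$ for the Jacobian of $g_i$ at $x$. A vector $z\in\R^m$ is split as $(z_0,\bar z)\in\R\times\R^{m-1}$, and $[z]_0$ also stands for $z_0$. The Jordan product and the reflection matrix are
\[
  z\circ y:=(\inner{z}{y},\ z_0\bar y+y_0\bar z),\qquad
  \Gamma:=\mathrm{diag}(1,-1,\dots,-1).
\]
The set of nonzero boundary points of $\K_i$ is $\mathrm{bd}^+(\K_i)$. Given a feasible point $x^*$, we let $I_0$, $I_B$ and $I_I$ be the sets of indices $i$ for which $g_i(x^*)$ is zero, lies in $\mathrm{bd}^+(\K_i)$, and lies in $\mathrm{int}(\K_i)$, respectively. They partition $\{1,\dots,r\}$.

For $z\in\R^m$, in any dimension $m$, define
\begin{gather*}
  a(z):=\max\{0,\norm{\bar z}-z_0\},\qquad
  b(z):=\max\{0,-\norm{\bar z}-z_0\},\\
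  P(z):=\tfrac13\big(a(z)^3+b(z)^3\big).
\end{gather*}
Since $0\le b(z)\le a(z)$, the function $P$ is nonnegative and vanishes exactly on $\Lor^m$. We also set $w(z):=\bar z/\norm{\bar z}$ if $\bar z\ne0$, and $w(z):=0$ otherwise. We write $a$, $b$ and $w$ when $z$ is clear.

\begin{lemma}
  \label{lem:penalty}
  The function $P$ is of class $C^2$ on $\R^m$, and every $z\in\R^m$ satisfies
  \begin{gather}
    -\nabla P(z)=a^2(1,-w)+b^2(1,w)\in\Lor^m, \label{eq:gradient}\\
    \norm{z\circ\nabla P(z)}\le3\sqrt2\,P(z). \label{eq:jordan}
  \end{gather}
\end{lemma}

\begin{proof}
Since $s\mapsto\max\{0,s\}^3$ is $C^2$, so is $P$ on $\{z\mid\bar z\ne0\}$. On $\mathrm{int}(\Lor^m)$ we have $P=0$, and on $-\mathrm{int}(\Lor^m)$ the function $P$ is the polynomial $-\frac23z_0^3-2z_0\norm{\bar z}^2$. These three open sets cover $\R^m\setminus\{0\}$, and differentiating on each of them gives the equality in~\eqref{eq:gradient}. As $P$ is positively homogeneous of degree three, for $z\ne0$ we have
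\[
  P(z)=O(\norm{z}^3),\qquad \nabla P(z)=O(\norm{z}^2),\qquad \nabla^2P(z)=O(\norm{z}).
\]
These bounds show in turn that $\nabla P(0)=0$, that $\nabla^2P(0)=0$, and that $\nabla^2P$ is continuous at the origin.

The vectors $(1,\pm w)$ lie in the convex cone $\Lor^m$, which completes~\eqref{eq:gradient}. They have norm at most $\sqrt2$ and satisfy $z\circ(1,\pm w)=(z_0\pm\norm{\bar z})(1,\pm w)$. Hence $z\circ\nabla P(z)=a^3(1,-w)+b^3(1,w)$, and~\eqref{eq:jordan} follows.
\end{proof}

\section{Existing optimality conditions}
\label{sec:existing}

All definitions in this section are those used in~\cite{FO25}. The Lagrangian of \eqref{eq:socp} is
\[
  L(x,\mu,\omega):=f(x)+\inner{h(x)}{\mu}-\sum_{i=1}^r\inner{g_i(x)}{\omega_i}.
\]

\begin{definition}
  \label{def:first}
  Let $x^*$ be feasible, and let $x^k\in\R^n$, $\mu^k\in\R^p$ and $\omega_i^k\in\K_i$, $i=1,\dots,r$, be such that
  \begin{equation}
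    \label{eq:stationary}
    x^k\to x^*,\qquad \nabla_xL(x^k,\mu^k,\omega^k)\to0.
  \end{equation}
  We call $\{(x^k,\mu^k,\omega^k)\}$ an AKKT sequence for $x^*$ if $\omega_i^k\to0$ for each $i\in I_I$ and, for each $i\in I_B$,
  \[
    \omega_i^k\to0\qquad\text{or}\qquad
    \omega_i^k\in\mathrm{bd}^+(\K_i)\ \text{ with }\ w(\omega_i^k)\to-w(g_i(x^*)).
  \]
  We call it a CAKKT sequence for $x^*$ if $g_i(x^k)\circ\omega_i^k\to0$ and $h_j(x^k)\mu_j^k\to0$ for all $i$ and $j$.
\end{definition}

For $i\in I_B$ and $x$ near $x^*$, put $\tilde g_i(x):=(\norm{\overline{g_i(x)}},\overline{g_i(x)})$. The sigma-term is
\[
  \sigma(x,\omega):=\sum_{i\in I_B}\sigma_i(x,\omega),\qquad
  \sigma_i(x,\omega):=-\frac{[\omega_i]_0}{[g_i(x)]_0}Dg_i(x)^\top\Gamma Dg_i(x).
\]
The next definition is~\cite[Definition~4.1]{FO25}, with the quadratic form expanded.

\begin{definition}
  \label{def:second}
  A feasible point $x^*$ satisfies AKKT2 (respectively, CAKKT2) if it has an AKKT (respectively, CAKKT) sequence with the following property. There are real numbers $\eta_j^k$, $\theta_i^k$, $\gamma_i^k$ and $\delta_k\ge0$, with $\delta_k\to0$, such that
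  \begin{multline}
    \label{eq:akkt2}
    d^\top\big(\nabla_x^2L(x^k,\mu^k,\omega^k)+\sigma(x^k,\omega^k)\big)d
    +\sum_{j=1}^p\eta_j^k\inner{\nabla h_j(x^k)}{d}^2\\
    +\sum_{i\in I_0}\theta_i^k\norm{u_i}^2
    +\sum_{i\in I_B}\gamma_i^k\inner{\Gamma\tilde g_i(x^k)}{u_i}^2
    +\delta_k\norm{d}^2\ge0
  \end{multline}
  for all large $k$ and all $d\in\R^n$, where $u_i:=Dg_i(x^k)d$.
\end{definition}

Fukuda and Okabe prove that a local minimizer $x^*$ satisfies AKKT2 and CAKKT2 when one of the following holds~\cite[Assumption~4.6]{FO25}. Here $Q(x):=\frac12\norm{h(x)}^2+\frac12\sum_i\mathrm{dist}(g_i(x),\K_i)^2$.
\begin{enumerate}[(a)]
\item In the AKKT sequence obtained by penalizing $Q$, for each $i\in I_B$, the numbers $[\omega_i^k]_0$ are bounded over those $k$ with $g_i(x^k)\notin\K_i\cup-\K_i$.
\item The generalized {\L}ojasiewicz inequality $Q(x)\le\vartheta(x)\norm{\nabla Q(x)}$ holds near $x^*$, with $\vartheta(x)\to0$ as $x\to x^*$.
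\end{enumerate}
Our proof uses neither of them.

\section{Second-order sequential optimality conditions}
\label{sec:main}

We first bound the Hessian of $P$ near the curved part of the boundary. The three terms of the bound will produce $\sigma_i$, $\gamma_i^k$ and $\delta_k$ in~\eqref{eq:akkt2}.

\begin{lemma}
  \label{lem:hessian}
  Let $z\in\R^m$ satisfy $z_0>0$ and $\bar z\ne0$, and put $\tilde z:=(\norm{\bar z},\bar z)$. Then, for all $u\in\R^m$,
  \[
    u^\top\nabla^2P(z)u\le
    -\frac{a^2}{z_0}\,u^\top\Gamma u
    +\frac{3a}{\norm{\bar z}^2}\inner{\Gamma\tilde z}{u}^2
    +\frac{3P(z)}{z_0^2}\,u_0^2.
  \]
\end{lemma}

\begin{proof}
Let $t:=u_0-\inner{w}{\bar u}=\inner{\Gamma\tilde z}{u}/\norm{\bar z}$. Near $z$ we have $b=0$ and $P=a^3/3$, so the chain rule gives
\[
  u^\top\nabla^2P(z)u=2at^2+\frac{a^2}{\norm{\bar z}}\big(\norm{\bar u}^2-\inner{w}{\bar u}^2\big).
\]
Here $a^2/\norm{\bar z}\le a^2/z_0$, because $a=0$ unless $\norm{\bar z}>z_0$. Moreover,
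\[
  0\le\norm{\bar u}^2-\inner{w}{\bar u}^2=\norm{\bar u}^2-(u_0-t)^2\le-u^\top\Gamma u+2tu_0.
\]
Using these bounds and then $2ts\le t^2+s^2$ with $s=au_0/z_0$, we get
\[
  u^\top\nabla^2P(z)u+\frac{a^2}{z_0}\,u^\top\Gamma u
  \le2at^2+2at\,\frac{au_0}{z_0}
  \le3at^2+\frac{a^3}{z_0^2}\,u_0^2.\qedhere
\]
\end{proof}

\subsection{Validity of the optimality conditions}

The construction of $x^k$ below is the standard regularized penalty argument (see~\cite{Ber99,AHRS17,FHM23}). We include it so that the proof is complete.

\begin{theorem}
  \label{thm:main}
  Every local minimizer $x^*$ of \eqref{eq:socp} satisfies AKKT2 and CAKKT2.
\end{theorem}

\begin{proof}
Take a closed ball $B$ of positive radius centered at $x^*$ such that $f(x)\ge f(x^*)$ for all feasible $x\in B$. For $k=1,2,\dots$, let $x^k$ minimize over $B$ the $C^2$ function
\begin{gather*}
  F_k(x):=f(x)+\tfrac14\norm{x-x^*}^4+k\Phi(x),\\
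  \text{where}\quad\Phi(x):=\tfrac12\norm{h(x)}^2+\sum_{i=1}^rP(g_i(x)).
\end{gather*}
Comparing $x^k$ with $x^*$ gives
\begin{equation}
  \label{eq:compare}
  f(x^k)+\tfrac14\norm{x^k-x^*}^4+k\Phi(x^k)\le f(x^*).
\end{equation}
As $f$ is bounded on $B$, we get $\Phi(x^k)\to0$. Thus every accumulation point $\hat x$ of $\{x^k\}$ is feasible, and $f(\hat x)+\frac14\norm{\hat x-x^*}^4\le f(x^*)\le f(\hat x)$. Hence $x^k\to x^*$, and~\eqref{eq:compare} now yields
\begin{equation}
  \label{eq:vanish}
  0\le k\Phi(x^k)\le f(x^*)-f(x^k)\to0.
\end{equation}
Write $z_i^k:=g_i(x^k)$. From now on, $k$ is so large that $x^k\in\mathrm{int}(B)$, that $z_i^k\in\mathrm{int}(\K_i)$ for $i\in I_I$, and that $[z_i^k]_0>0$ and $\bar z_i^k\ne0$ for $i\in I_B$. In particular, $\nabla F_k(x^k)=0$ and $\nabla^2F_k(x^k)$ is positive semidefinite.

\medskip\noindent\emph{First-order conditions.}
Set $\mu^k:=kh(x^k)$ and $\omega_i^k:=-k\nabla P(z_i^k)$, so that $\omega_i^k\in\K_i$ by~\eqref{eq:gradient}. The equation $\nabla F_k(x^k)=0$ reads
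\[
  \nabla_xL(x^k,\mu^k,\omega^k)=-\norm{x^k-x^*}^2(x^k-x^*),
\]
which gives~\eqref{eq:stationary}. By~\eqref{eq:jordan} and~\eqref{eq:vanish},
\[
  \norm{z_i^k\circ\omega_i^k}\le3\sqrt2\,k\Phi(x^k)\to0,\qquad
  |h_j(x^k)\mu_j^k|\le2k\Phi(x^k)\to0,
\]
so we have a CAKKT sequence. By~\eqref{eq:gradient}, $\omega_i^k=0$ for $i\in I_I$, and
\begin{equation}
  \label{eq:omega}
  \omega_i^k=k\,a(z_i^k)^2\,\big(1,-w(z_i^k)\big)\qquad\text{for }i\in I_B.
\end{equation}
Pass to a subsequence along which each $\omega_i^k$, $i\in I_B$, is either always zero or never zero. In the latter case, $\omega_i^k\in\mathrm{bd}^+(\K_i)$ and $w(\omega_i^k)=-w(z_i^k)\to-w(g_i(x^*))$. So we also have an AKKT sequence.

\medskip\noindent\emph{Second-order condition.}
Let $d\in\R^n$ and $u_i:=Dg_i(x^k)d$. The Hessian of $\frac14\norm{x-x^*}^4$ has norm $3\norm{x-x^*}^2$, so $d^\top\nabla^2F_k(x^k)d\ge0$ and the chain rule give
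\begin{multline}
  \label{eq:second}
  0\le d^\top\nabla_x^2L(x^k,\mu^k,\omega^k)d
  +k\sum_{j=1}^p\inner{\nabla h_j(x^k)}{d}^2\\
  +\sum_{i=1}^rk\,u_i^\top\nabla^2P(z_i^k)u_i
  +3\norm{x^k-x^*}^2\norm{d}^2.
\end{multline}
Consider the term $k\,u_i^\top\nabla^2P(z_i^k)u_i$. For $i\in I_I$, it is zero. For $i\in I_0$, it is at most $\theta_i^k\norm{u_i}^2$, where $\theta_i^k:=k\norm{\nabla^2P(z_i^k)}$. For $i\in I_B$, we have $[\omega_i^k]_0=k\,a(z_i^k)^2$ by~\eqref{eq:omega} and $P(z_i^k)\le\Phi(x^k)$, so by Lemma~\ref{lem:hessian} it is at most
\[
  d^\top\sigma_i(x^k,\omega^k)d
  +\gamma_i^k\inner{\Gamma\tilde g_i(x^k)}{u_i}^2
  +3k\Phi(x^k)\frac{\norm{Dg_i(x^k)}^2}{[z_i^k]_0^2}\norm{d}^2,
\]
where $\gamma_i^k:=3k\,a(z_i^k)/\norm{\bar z_i^k}^2$. Inserting these bounds in~\eqref{eq:second} gives~\eqref{eq:akkt2} with $\eta_j^k:=k$ and
\[
  \delta_k:=3\norm{x^k-x^*}^2+3k\Phi(x^k)\sum_{i\in I_B}\frac{\norm{Dg_i(x^k)}^2}{[z_i^k]_0^2}.
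\]
None of these parameters depends on $d$. Finally, $[z_i^k]_0\to[g_i(x^*)]_0>0$ for $i\in I_B$, so the last sum is bounded and $\delta_k\to0$ by~\eqref{eq:vanish}.
\end{proof}

\begin{remark}
  The brevity of the proof comes from Lemmas~\ref{lem:penalty} and~\ref{lem:hessian}, whereas the removal of (a) and (b) comes from the classical limit~\eqref{eq:vanish}. That limit holds equally when $Q$ is penalized over $B$, and it is then the conclusion that \cite[Lemma~4.5]{FO25} draws from the {\L}ojasiewicz inequality.
\end{remark}

\subsection{An example}

The following problem is covered by Theorem~\ref{thm:main}, although both (a) and (b) fail. Let $n=2$, $r=p=1$, $\K_1=\Lor^2$ and
\[
  f(x):=x_1,\qquad g_1(x):=(1,\,1+x_1^2),\qquad h(x):=x_2^5\sin(1/x_2),
\]
with $h(x):=0$ if $x_2=0$. These functions are $C^2$. Feasibility forces $x_1=0$, so $x^*=0$ is a minimizer, and $I_B=\{1\}$.

Any sequence satisfying~\eqref{eq:stationary} has $1-2x_1^k\bar\omega_1^k\to0$. Hence $x_1^k\ne0$ and $g_1(x^k)\notin\K_1\cup-\K_1$ for large $k$, while $[\omega_1^k]_0\ge|\bar\omega_1^k|\to\infty$. Thus (a) fails. Next, $Q(x)=\frac14x_1^4+\frac12h(x)^2$. Rolle's theorem, applied between consecutive positive zeros of $h(0,\cdot)$, gives points arbitrarily close to $x^*$ at which $\nabla Q=0$ and $Q>0$. Thus (b) fails too.

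\section{Conclusion}
\label{sec:conclusion}

We have shown by elementary calculus that every local minimizer of \eqref{eq:socp} satisfies AKKT2 and CAKKT2. In particular, the additional assumption of~\cite{FO25}, whose necessity was left open there, can be dropped, in agreement with the semidefinite result of~\cite{LYF25}. We have not revisited the convergence theorems for the algorithms of~\cite{FO25}. The iterates of an algorithm need not satisfy~\eqref{eq:compare}, so for them a limit such as~\eqref{eq:vanish} requires a separate argument.

\end{document}
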